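\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\OP}{O_{\mathbb{P}}(1)}
\newcommand{\rep}{\rightsquigarrow}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Tensor programs with infinite-variance weights:\\ large-width limits and sharp growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recurrent neural networks (NNs), backpropagation, gradient descent and approximate message passing all apply a random matrix, or its transpose, to vectors that depend on that same matrix. For Gaussian and other light-tailed matrices, the master theorem for tensor programs gives the large-width limit of such computations. For infinite-variance weights, the known limit theorems for NNs require each matrix to be independent of its input. In this paper we remove that requirement. We prove a master theorem for matrices with i.i.d.\ symmetric entries in the domain of attraction of an $\alpha$-stable law, for every $\alpha\in(0,2)$, with arbitrary weight sharing and transposes. The limit depends on the weights only through $\alpha$, and it is obtained by running the program on a Poisson weighted tree. We then determine how fast the nonlinearities may grow. With transposes, growth of order $|z|^{1/2}$ is always admissible and no larger exponent is, whatever the value of $\alpha$. Without transposes the limit is an explicit stable vector, and for stable weights every exponent below $1$ is admissible. Finally, we compute the limit of backpropagation in tanh NNs of any depth with stable hidden weights. The gradient independence principle of the Gaussian theory turns out to be false: it predicts gradients that diverge with the width, whereas the true gradients converge in law and have tail index exactly $1+\alpha$.
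\end{abstract}

\section{Introduction}\label{sec:intro}

Most computations performed with a neural network (NN) use the same weight matrix more than once. A recurrent NN applies it at every time step, backpropagation applies its transpose, and gradient descent alternates between the two. Each product then involves a vector that depends on the matrix, and a central limit theorem does not apply directly. For Gaussian matrices this difficulty was overcome by the conditioning technique of \citet{Bol14} and \citet{BM11}, which was developed by \citet{Yan19,Yan20a,Yan20b} into the theory of tensor programs.

We recall the setting. For $x\in\R^n$ and $p>0$ we write $\av{x}=n^{-1}\sum_i x_i$ and $\|x\|_p=\av{|x|^p}^{1/p}$, so that $\|x\|_p$ is nondecreasing in $p$. Functions act on vectors coordinate by coordinate, and $\odot$ is the coordinatewise product. Let $W_1,\dots,W_m$ be independent $n\times n$ matrices with i.i.d.\ entries. Let $\xi$ be an independent array whose $n$ rows are i.i.d.\ copies of a fixed random vector $\Xi$. A \emph{program} of length $T$ computes, for $t=1,\dots,T$,
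\begin{equation}\label{eq:prog}
\begin{aligned}
x^t&=\phi_t(\xi,h^1,\dots,h^{t-1};\theta^1,\dots,\theta^{t-1}), &\qquad h^t&=M_tx^t,\\
y^t&=\psi_t(\xi,h^1,\dots,h^{t};\theta^1,\dots,\theta^{t-1}), &\qquad \theta^t&=\av{y^t}.
\end{aligned}
\end{equation}
Here $\phi_t$ and $\psi_t$ are continuous real functions, and $M_t$ is one of the $2m$ symbols $W_1,W_1^\top,\dots,W_m,W_m^\top$. None of these choices depends on $n$. The array $\xi$ holds input weights, readout weights and biases. We denote by $\mu_n$ the empirical law of the $n$ rows $(\xi_i,h_i^1,\dots,h_i^T)$. The next theorem recalls the Gaussian master theorem for smooth nonlinearities.

\begin{theorem}[Gaussian programs, \citet{Yan20b}]\label{thm:gauss}
Let the entries of the matrices be $\mathrm N(0,1/n)$, let $\Xi$ be Gaussian, and let $\phi_t,\psi_t$ have bounded continuous derivatives. Then $\mu_n$ converges weakly, almost surely, to the law of $(\Xi,H^1,\dots,H^T)$, where
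\[
H^t=\widehat H^t+\sum_{s<t:\ M_s=M_t^\top}\E\Big[\frac{\partial X^t}{\partial\widehat H^s}\Big]X^s .
\]
Here $X^t$ is obtained by applying $\phi_t$ to the limits of its arguments, and $(\widehat H^t)_t$ is a centered Gaussian vector, independent of $\Xi$, with $\E[\widehat H^s\widehat H^t]=\E[X^sX^t]\mathbf 1\{M_s=M_t\}$.
\end{theorem}

Thus the reuse of a Gaussian matrix produces only a linear term, the Onsager correction. Theorem \ref{thm:gauss} and its variants yield: i) Gaussian process limits for general architectures \citep{Yan19}; ii) a proof of the gradient independence principle of \citet{Sch17}, by which the transposes in the first backward pass may be replaced by independent matrices \citep{Yan20a}; iii) the feature-learning limit of gradient descent \citep{YH21}; iv) state evolution for approximate message passing (AMP). See \citet{AMT26} for quantitative Gaussian process limits. The Gaussian limit is known to be universal, for tensor programs when all moments are finite \citep{GY22}, and for AMP under sub-Gaussian tails \citep{BLM15,CL21} and under a fourth-moment tail condition \citep{DK26}.

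Much less is known when the weights have infinite variance. Such weights were proposed by \citet{Nea96} and \citet{DL06}, because individual units then keep a non-vanishing influence at infinite width. For deep feed-forward NNs with stable weights and sublinear activations, \citet{FFP23} proved convergence to a stable process whose spectral measure obeys a recursion over the layers. There are versions for domains of attraction \citep{JLLY23}, convolutional layers \citep{BFFP21} and faster growing activations \citep{BFF23}. In all these results each matrix is independent of the vectors that it multiplies. Recurrent NNs with heavy-tailed weights have been studied by non-rigorous mean-field methods \citep{KOT20,WG22}. To our knowledge, it has remained open whether Theorem \ref{thm:gauss} has any counterpart for infinite-variance matrices.

\subsection{Our contributions}

We provide such a counterpart. Throughout, $w$ is a symmetric random variable such that $y\mapsto\PP(|w|>y)$ is regularly varying with index $-\alpha$, where $\alpha\in(0,2)$. We set
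\[
Q(y)=\inf\{z\ge0:\PP(|w|>z)\le1/y\},\qquad a_n=Q(n),
\]
and we assume that the entries of $W_1,\dots,W_m$ are distributed as $w/a_n$. Then $a_n=n^{1/\alpha+o(1)}$. If $w$ is stable, $a_n$ is asymptotic to a multiple of $n^{1/\alpha}$.

The limit is defined on a marked version $\T$ of the Poisson weighted infinite tree \citep{AS04}. Every vertex, starting from the root $o$, carries an independent copy of $\Xi$. For each of the $2m$ symbols $M$ it also has infinitely many $M$-children, whose edge lengths form an independent unit-rate Poisson process on $(0,\infty)$. An edge $vu$ of length $\ell$ has weight $w_{vu}=\pm\ell^{-1/\alpha}$, with an independent fair sign. If $u$ is an $M$-child of $v$, we call $u$ an \emph{$M$-neighbour} of $v$, and $v$ an \emph{$M^\top$-neighbour} of $u$.

A \emph{variable} is a measurable function $X$ of the rooted marked tree, and $X(u)$ is its value when the tree is rerooted at $u$. We identify $\Xi$ with the mark of the root. Let $N_M^K$ be the set of $M$-neighbours of $o$ at length at most $K$. We define
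\begin{equation}\label{eq:op}
\mathbf M^KX=\sum_{u\in N_M^K}w_{ou}X(u),\qquad \mathbf MX=\lim_{K\to\infty}\mathbf M^KX,
\end{equation}
whenever the limit exists in probability. We write $\OP$ for a sequence that is bounded in probability as $n\to\infty$. The next theorem is our main result.

\begin{theorem}[Infinite-variance programs]\label{thm:main}
Consider a program \eqref{eq:prog}, and suppose that for some $p>\alpha$ and $p'>1$
\begin{equation}\label{eq:ui}
\|x^t\|_p=\OP\quad\text{and}\quad\|y^t\|_{p'}=\OP,\qquad t=1,\dots,T.
\end{equation}
Then all the limits and expectations in the recursion
\[
\begin{aligned}
X^t&=\phi_t(\Xi,H^1,\dots,H^{t-1};\vartheta^1,\dots,\vartheta^{t-1}), &\qquad H^t&=\mathbf M_tX^t,\\
Y^t&=\psi_t(\Xi,H^1,\dots,H^{t};\vartheta^1,\dots,\vartheta^{t-1}), &\qquad \vartheta^t&=\E Y^t
\end{aligned}
\]
exist, and $\E|X^t|^p<\infty$. Moreover, in probability as $n\to\infty$, $\theta^t\to\vartheta^t$ for every $t$, and $\mu_n$ converges weakly to the law of $(\Xi,H^1,\dots,H^T)$.
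\end{theorem}

The limit depends on $w$ only through $\alpha$. Since the rows are exchangeable, any fixed number of them are asymptotically i.i.d.\ with this law. Condition \eqref{eq:ui} is automatic for bounded nonlinearities. The threshold $\alpha$ in it cannot be lowered: if $w$ is stable and $M_t$ is independent of $x^t$, then the coordinates of $h^t$ are tight if and only if $\|x^t\|_\alpha=\OP$. We complement Theorem \ref{thm:main} with three results.
\begin{itemize}
\item[i)] If the $\phi_t$ grow at most like $|z|^{1/2}$ and the $\psi_t$ are bounded, then \eqref{eq:ui} holds. For every larger exponent some program has no limit (Theorem \ref{thm:half}).
\item[ii)] If no transpose is used, the limit is a stable vector with an explicit characteristic function. For stable weights, every growth exponent below $1$ is then admissible (Theorem \ref{thm:forward}). This extends the limit theorem of \citet{FFP23} to arbitrary weight sharing, under the same growth condition.
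\item[iii)] In tanh NNs of any depth with stable hidden weights, backpropagated gradients have an explicit limit with tail index $1+\alpha$ (Theorem \ref{thm:back}). Hence gradient independence fails, and no Onsager correction restores a stable law.
\end{itemize}

The local convergence of heavy-tailed matrices to a Poisson weighted tree is known, and \citet{BCC11} used it to study spectra. Limits of dynamics on locally finite graphs are also known \citep{LRW23}. These facts do not yield Theorem \ref{thm:main}. For $\alpha\ge1$ the series in \eqref{eq:op} does not converge absolutely, and its terms depend on the signs that should make them cancel. In addition, the spectral norm of $W_a$ diverges polynomially. Our main estimate shows that the small entries are negligible, uniformly over all inputs, as an operator between two different $\ell^p$ spaces. Norms of this kind underlie the action convergence of \citet{BS22}. A reduction of heavy-tailed couplings to sparse ones was used for free energies by \citet{JL24}.

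\subsection{Organization of the paper}

Section \ref{sec:proof} contains the proof of Theorem \ref{thm:main}. Section \ref{sec:growth} determines the admissible growth of the nonlinearities, with and without transposes, and Section \ref{sec:back} treats backpropagation. In Section \ref{sec:disc} we discuss gradient descent, AMP and the limitations of our results.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The letter $C$ denotes finite constants that do not depend on $n$, and $n$ is always taken large enough. We realize the matrices as
\[
(W_a)_{ij}=\sigma_{a,ij}\,q_n(\ell_{a,ij}),\qquad q_n(\ell)=Q(n/\ell)/Q(n),
\]
with independent fair signs $\sigma_{a,ij}$ and independent \emph{lengths} $\ell_{a,ij}$, uniform on $(0,n)$. The function $Q$ is nondecreasing and regularly varying with index $1/\alpha$. Hence $q_n(\ell)\to\ell^{-1/\alpha}$ for every $\ell>0$. By Potter's bounds \citep[Theorem 1.5.6]{BGT87}, together with monotonicity when $n/\ell$ is bounded, for every $\varepsilon\in(0,1/\alpha)$
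\begin{equation}\label{eq:potter}
q_n(\ell)\le C\max\big(\ell^{-1/\alpha-\varepsilon},\ell^{-1/\alpha+\varepsilon}\big),\qquad 0<\ell<n.
\end{equation}
For a symbol $M$ we write $M=M^{\le K}+M^{>K}$, where $M^{\le K}$ retains the entries of length at most $K$. These are the large entries, and each row has $K$ of them on average.

The proof has three steps. We first show that $M^{>K}$ is negligible for large $K$. We then introduce a notion of convergence of vectors to variables on $\T$, which is preserved by continuous maps and by $M^{\le K}$. An induction over the lines of the program concludes.

\subsection{Operator bounds}

Let $\|B\|_{p\to r}=\sup\{\|Bx\|_r:\|x\|_p\le1\}$. The union bound over sign vectors in the next lemma is in the spirit of the $\ell^\infty\to\ell^2$ estimates of \citet{RT18}.

\begin{lem}\label{lem:sparse}
Let $B$ be an $n\times n$ matrix with independent symmetric entries such that $|B_{ij}|\le1$ and $\PP(B_{ij}\ne0)\le D/n$, where $D\ge1$. Let $p<\infty$. With constants that depend only on the exponents:
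\begin{itemize}
\item[a)] if $0<r<p$ and $r\le1$, then $\E\|B\|_{p\to r}^r\le CD$;
\item[b)] if $\gamma\in[1/2,1]$ and $p>1/\gamma$, then $\E\|B\|_{p\to1}\le CD^\gamma$;
\item[c)] if $r>1$ and $1/r>1/p+1/2$, then $\E\|B\|_{p\to r}\le CD^{1/2}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $c_j$ be the number of nonzero entries in column $j$. It is a sum of independent indicators with mean at most $D$, so $\E c_j^s\le C_sD^s$ for every $s>0$.

For a), subadditivity and H\"older's inequality give $\|Bx\|_r^r\le\av{c\odot|x|^r}\le\|c\|_s\|x\|_p^r$, where $1/s=1-r/p$.

For b) and $y\in\{\pm1\}^n$, put $z_j(y)=(B^\top y)_j^2/c_j$, with $0/0=0$, and let $Z=\max_y\av{z(y)}$. Given the absolute values of the entries, the $(B^\top y)_j$ are independent Rademacher sums with variances at most $c_j$. Hence each $e^{z_j(y)/4}$ has conditional mean at most $\sqrt2$. Summing over $y$ gives $\E e^{nZ/4}\le2^{3n/2}$, and so $\E Z\le6\log2$ by Jensen's inequality. Next,
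\[
|(B^\top y)_j|\le\min\big(c_j,\sqrt{c_jz_j(y)}\big)\le c_j^{\gamma}z_j(y)^{1-\gamma}.
\]
H\"older's inequality, with $1/s=\gamma-1/p$, yields
\[
\|Bx\|_1=\max_y\av{x\odot B^\top y}\le\|x\|_p\,\|c^\gamma\|_s\,Z^{1-\gamma}.
\]
Since $2(1-\gamma)\le1$, claim b) follows by the Cauchy--Schwarz inequality.

For c), let $\varepsilon=1/r-1/p-1/2\in(0,1/2)$, and define conjugate exponents by $1/p_0=1/2-\varepsilon$ and $1/p_1=1/2+\varepsilon$. By b) with $\gamma=1/2$, both $\|B\|_{p_0\to1}$ and $\|B\|_{\infty\to p_1}=\|B^\top\|_{p_0\to1}$ have mean at most $CD^{1/2}$. The point $(1/p,1/r)$ lies on the segment from $(0,1/p_1)$ to $(1/p_0,1)$. The Riesz--Thorin theorem gives the claim, the passage to complex scalars costing at most a factor $2$.
\end{proof}

\begin{lem}\label{lem:op}
Let $\alpha<p<\infty$ and $1/r>1/p+1/\alpha$. For every symbol $M$ and every $\eta>0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\PP\big(\|M^{>K}\|_{p\to r}>\eta\big)=0,
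\qquad\text{and}\qquad\|M\|_{p\to r}=\OP.
\]
\end{lem}

\begin{proof}
Note that $r<\alpha$. We claim that there are $r_0\ge r$ and $\gamma<1/\alpha$ such that the matrices of Lemma \ref{lem:sparse} satisfy $\E\|B\|_{p\to r_0}^\rho\le CD^{\gamma\rho}$, where $\rho=\min(r_0,1)$. There are three cases.
\begin{itemize}
\item If $\alpha<1$, take $r_0\in(\alpha,\min(p,1))$ and $\gamma=1/r_0$, and use a).
\item If $\alpha\ge1$ and $r\le1$, take $r_0=1$ and $\max(1/p,1/2)<\gamma<1/\alpha$, and use b).
\item If $r>1$, take $r_0=r$ and $\gamma=1/2$, and use c).
\end{itemize}
Fix $0<\varepsilon<1/\alpha-\gamma$. By \eqref{eq:potter}, for $D\ge1$ the part of $M$ with lengths in $(D,2D]$ equals $CD^{-1/\alpha+\varepsilon}$ times a matrix as in Lemma \ref{lem:sparse}. The function $\|\cdot\|_{p\to r_0}^\rho$ is subadditive and dominates $\|\cdot\|_{p\to r}^\rho$. Summing over $D=2^kK$, for $K\ge1$ we obtain
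\[
\E\|M^{>K}\|_{p\to r}^\rho\le C\sum_{k\ge0}(2^kK)^{-\rho(1/\alpha-\gamma-\varepsilon)}\le CK^{-\rho(1/\alpha-\gamma-\varepsilon)}.
\]
This proves the first assertion, and it reduces the second one to a bound on $M^{\le1}$.

Let $E$ be the set of positions $(i,j)$ of length at most $1$, and let $d_i$ and $c_j$ count these positions in row $i$ and column $j$. Then
\[
|(M^{\le1}x)_i|^r\le d_i^r\sum_{j:(i,j)\in E}|M_{ij}x_j|^r.
\]
Define $s<\alpha$ by $1/s=1/r-1/p$. By H\"older's inequality on $E$,
\[
\|M^{\le1}x\|_r\le\Big(\frac1n\sum_{(i,j)\in E}\big(d_ic_j^{1/p}|M_{ij}|\big)^s\Big)^{1/s}
\Big(\frac1n\sum_{(i,j)\in E}\frac{|x_j|^p}{c_j}\Big)^{1/p}.
\]
The last factor is at most $\|x\|_p$. Given the length at a position $(i,j)\in E$, the variables $d_i-1$ and $c_j-1$ are binomial with mean at most $1$. The first normalized sum therefore has expectation at most $C\int_0^1q_n(\ell)^s\,\dd\ell$. This is bounded by \eqref{eq:potter}, because $s<\alpha$.
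\end{proof}

\subsection{Local approximation}

We regard the data as a marked graph on $\{1,\dots,n\}$. Vertex $i$ has mark $\xi_i$, and $j$ is an $M$-neighbour of $i$ through an edge with the length and sign of $M_{ij}$. The \emph{$(R,K)$-ball} around a vertex is its neighbourhood of radius $R$ in the subgraph of edges of length at most $K$.

For fixed $R$ and $K$, the balls around vertices $1$ and $2$ converge jointly, in total variation, to two independent copies of the ball around $o$ in $\T$. This follows from the usual exploration argument \citep{AS04}. When $k$ vertices have been seen, the number of new $M$-neighbours of the current vertex is $\mathrm{Binomial}(n-k,K/n)$, which tends to $\mathrm{Poisson}(K)$. The new lengths, signs and marks have exactly the same laws as in $\T$. The probability of meeting a vertex twice before $k$ vertices have been seen is $O(k^2/n)$, and the balls of $\T$ are finite.

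A variable $F$ is \emph{local} if it is a function of some $(R,K)$-ball around the root. We denote by $F^{[n]}$ the vector of its values on the balls around $1,\dots,n$, with value $0$ when a ball is not a tree. A second moment computation gives, for bounded measurable $g$,
\begin{equation}\label{eq:lln}
\av{g(F^{[n]})}\to\E g(F)\quad\text{in probability}.
\end{equation}
Put $\Delta(X)=\E\min(1,|X|)$ and $\Delta_n(x)=\E\av{\min(1,|x|)}$. Both are subadditive. For a sequence of random vectors $x=x(n)$ and a variable $X$, we write $x\rep X$ if for every $\eta>0$ there is a local $F$ with
\[
\Delta(X-F)\le\eta\qquad\text{and}\qquad\limsup_n\Delta_n(x-F^{[n]})\le\eta .
\]
We allow $X$ and the coordinates of $x$ to take values in a fixed Euclidean space. The relation then holds if and only if it holds for each component. By the triangle inequality,
\begin{equation}\label{eq:closure}
x_k\rep X_k\ \text{for all }k,\quad\Delta(X-X_k)\to0,\quad\lim_k\limsup_n\Delta_n(x-x_k)=0\quad\Longrightarrow\quad x\rep X.
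\end{equation}

\begin{lem}\label{lem:local}
Suppose that $x\rep X$. Then:
\begin{itemize}
\item[a)] the empirical law of $x$ converges weakly in probability to the law of $X$, and $\Delta_n(x)\to\Delta(X)$;
\item[b)] $g(x)\rep g(X)$ for every continuous $g$;
\item[c)] if $\|x\|_p=\OP$ then $\E|X|^p<\infty$, and if moreover $p>1$ then $\av{x}\to\E X$ in probability;
\item[d)] $M^{\le K}x\rep\mathbf M^KX$ for every symbol $M$ and every $K$.
\end{itemize}
\end{lem}

\begin{proof}
Claim a) follows from \eqref{eq:lln} by testing against bounded Lipschitz functions.

For b), fix $\eta>0$ and choose $R$ with $\PP(|X|\ge R)\le\eta$. Choose $\delta\in(0,1)$ such that $|g(z)-g(z')|\le\eta$ whenever $|z|\le R$ and $|z-z'|\le\delta$. Then $\Delta(g(X)-g(F))\le2\eta+\Delta(X-F)/\delta$. By a), the same inequality holds for $\limsup_n\Delta_n$. Since $g(F)$ is local, b) follows.

For c), choose $C$ such that $\|x\|_p^p\le C$ with probability at least $1/2$. By a), $\E\min(|X|^p,R)\le C$ for all $R$, so $\E|X|^p\le C$. If $p>1$, then $\av{|x|\mathbf 1\{|x|>R\}}\le R^{1-p}\|x\|_p^p$, and the convergence of $\av x$ follows from a) by truncation.

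For d), we first note that for every variable $V\ge0$
\begin{equation}\label{eq:mecke}
\E\sum_{u\in N_M^K}V(u)=\E\big[V\,|N_{M^\top}^K|\big].
\end{equation}
Indeed, by the Mecke formula \citep[Theorem 4.1]{LP17}, both sides equal $\int_0^K\E V(\T_\ell)\,\dd\ell$. Here $\T_\ell$ is obtained by attaching to the root of $\T$ an independent copy of $\T$, as an $M^\top$-neighbour at length $\ell$. By \eqref{eq:mecke}, almost sure identities and convergence in probability pass from the root to its neighbours. In particular, $\mathbf M^K$ is well defined on almost surely defined variables, and it is continuous for convergence in probability.

If $F$ is local, so is $\mathbf M^KF$. At a vertex whose relevant ball is a tree, $M^{\le K}F^{[n]}$ and $(\mathbf M^KF)^{[n]}$ differ only in that $q_n(\ell)$ replaces $\ell^{-1/\alpha}$. The convergence of the balls and of $q_n$ thus gives $M^{\le K}F^{[n]}\rep\mathbf M^KF$.

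Now let $e=x-F^{[n]}$, let $\delta\in(0,1)$, and let $J=\{j:|e_j|>\delta\}$. Then $\E|J|/n\le\Delta_n(e)/\delta$. Let $c_j$ count the positions of length at most $K$ in column $j$, so that $\E c_j^2\le(K+1)^2$. At most $\sum_{j\in J}c_j$ rows of $M^{\le K}$ have a nonzero entry in a column of $J$. In every other row, $|(M^{\le K}e)_i|\le\delta\sum_j|M^{\le K}_{ij}|$. By the Cauchy--Schwarz inequality,
\[
\limsup_n\Delta_n(M^{\le K}e)\le(K+1)\Big(\limsup_n\frac{\Delta_n(e)}{\delta}\Big)^{1/2}
+\Delta\Big(\delta\sum_{u\in N_M^K}|w_{ou}|\Big).
\]
Let $F$ run through local approximations of $x$ and $X$, and then let $\delta\to0$. Claim d) follows from \eqref{eq:closure}.
\end{proof}

\subsection{Induction over the program}

\begin{lem}\label{lem:mat}
If $x\rep X$ and $\|x\|_p=\OP$ for some $p>\alpha$, then $\mathbf MX$ exists and $Mx\rep\mathbf MX$.
\end{lem}

\begin{proof}
We may assume that $p<\infty$. Take $r\le1$ as in Lemma \ref{lem:op}. Since $\min(1,|z|)\le|z|^r$,
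\[
\Delta_n(Mx-M^{\le K}x)\le\E\min\big(1,\|M^{>K}\|_{p\to r}^r\|x\|_p^r\big).
\]
Hence $\varepsilon(K):=\limsup_n\Delta_n(Mx-M^{\le K}x)$ tends to $0$ as $K\to\infty$. No independence between $x$ and $M$ is used here. By Lemma \ref{lem:local},
\[
\Delta(\mathbf M^KX-\mathbf M^{K'}X)=\lim_n\Delta_n(M^{\le K}x-M^{\le K'}x)\le\varepsilon(K)+\varepsilon(K').
\]
So $\mathbf M^KX$ is Cauchy in probability, and the limit in \eqref{eq:op} exists. We conclude by \eqref{eq:closure}.
\end{proof}

We can now prove Theorem \ref{thm:main}. The variable $\Xi$ is local, so $\xi\rep\Xi$. Assume that $h^s\rep H^s$ and $\theta^s\to\vartheta^s$ in probability for all $s<t$. Viewed as a constant vector, $\theta^s$ satisfies $\theta^s\rep\vartheta^s$. By Lemma \ref{lem:local}b), $x^t\rep X^t$. By \eqref{eq:ui}, Lemma \ref{lem:local}c) and Lemma \ref{lem:mat}, $\E|X^t|^p<\infty$, $H^t$ exists, and $h^t\rep H^t$. In the same way $y^t\rep Y^t$, and Lemma \ref{lem:local}c) gives $\theta^t\to\vartheta^t$. After $T$ steps, Lemma \ref{lem:local}a) gives the convergence of $\mu_n$. \qed

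\section{Sharp growth conditions}\label{sec:growth}

We now look for assumptions on the nonlinearities alone that guarantee \eqref{eq:ui}. We say that a program has \emph{growth exponent} $\beta>0$ if $\E|\Xi|^s<\infty$ for all $0<s<\alpha$ and, uniformly for $\theta$ in bounded sets,
\begin{equation}\label{eq:growth}
|\phi_t(z;\theta)|\le C(1+|z|)^\beta,\qquad|\psi_t(z;\theta)|\le C .
\end{equation}
The assumption on $\Xi$ allows stable input weights and biases. By induction, the scalars $\theta^t$ are bounded by a deterministic constant. Hence \eqref{eq:growth} holds along the whole computation with one constant, and only the first half of \eqref{eq:ui} is in question.

\subsection{Programs with transposes}

\begin{theorem}[The exponent $1/2$]\label{thm:half}
For every $\alpha\in(0,2)$ and every law of $w$ as above:
\begin{itemize}
\item[i)] every program with growth exponent $1/2$ satisfies \eqref{eq:ui};
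\item[ii)] for every $\beta>1/2$ there are a program with growth exponent $\beta$ and a constant $c>0$ such that $\PP\big(\av{\mathbf 1\{|h^T|>R\}}\ge c\big)\to1$ for every $R$. In particular, $\mu_n$ has no limit.
\end{itemize}
\end{theorem}

\begin{proof}
Say that $x$ has \emph{order} $\kappa\ge0$ if $\|x\|_p=\OP$ for every finite $p$ with $\kappa p<\alpha$. A function with growth exponent $\beta$ maps vectors of order $\kappa$ to a vector of order $\beta\kappa$. By Lemma \ref{lem:op},
\begin{equation}\label{eq:order}
x\text{ has order }\kappa<1\quad\Longrightarrow\quad Mx\text{ has order }1+\kappa .
\end{equation}
The array $\xi$ has order $1$. Suppose that $\beta=1/2$ and that $(\xi,h^1,\dots,h^{t-1})$ has order $\kappa<2$. Then $x^t$ has order $\kappa/2<1$, which is the bound required in \eqref{eq:ui}, and $h^t$ has order $1+\kappa/2<2$. This proves i).

For ii), put $\kappa_1=0$ and $\kappa_{t+1}=\beta(1+\kappa_t)$. After decreasing $\beta$, we may assume that $1/2<\beta<1$ and that no $\kappa_t$ equals $1$. Since $\kappa_t\uparrow\beta/(1-\beta)>1$, there is a first $T$ with $\kappa_T>1$. Consider the program
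\[
x^1=\mathbf 1,\qquad x^{t+1}=|h^t|^\beta,\qquad
M_t=\begin{cases}W_1&t<T\text{ odd},\\ W_1^\top&t<T\text{ even},\\ W_2&t=T.\end{cases}
\]
Below, a bound with $o(1)$ in the exponent holds with probability tending to one when $o(1)$ is replaced by any fixed positive number. By \eqref{eq:order}, $x^t$ has order $\kappa_t$ for $t\le T$. Since $\max_i|x_i|\le n^{1/p}\|x\|_p$, we get $\max_i|x_i^t|\le n^{\kappa_t/\alpha+o(1)}$.

Let $(I,J)$ be the position of smallest length in $W_1$. The largest of $n^2$ copies of $|w|$ is at least $n^{2/\alpha-o(1)}$, so $|(W_1)_{IJ}|\ge n^{1/\alpha-o(1)}$. Given this position and its length, the other entries are independent and stochastically smaller in absolute value than $|w|/a_n$. As $\E|w|^s<\infty$ for $s<\alpha$, the other entries of row $I$ and column $J$ have absolute sum at most $n^{\max(0,1-1/\alpha)+o(1)}$. Note that $\max(0,1-1/\alpha)<1/\alpha$.

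Let $j_t=J$ for odd $t$ and $j_t=I$ for even $t$. We claim that $x^t_{j_t}\ge n^{\kappa_t/\alpha-o(1)}$ for $t\le T$. This is clear for $t=1$. If it holds for some $t<T$, then
\[
|h^t_{j_{t+1}}|\ge|(W_1)_{IJ}|\,x^t_{j_t}-n^{\max(0,1-1/\alpha)+\kappa_t/\alpha+o(1)}\ge n^{(1+\kappa_t)/\alpha-o(1)},
\]
and the claim follows for $t+1$. Since $\kappa_T>1$, we conclude that $x^T_{j_T}/a_n\to\infty$ in probability.

Choose $c_0>0$ with $\PP(|w|>c_0)\ge c_0$. Given $W_1$, the coordinates of $h^T=W_2x^T$ are i.i.d., and each is a sum of independent symmetric terms. So each exceeds $c_0x^T_{j_T}/a_n$ in absolute value with conditional probability at least $c_0/2$. The law of large numbers gives ii) with $c=c_0/3$.
\end{proof}

The proof explains the exponent. With transposes, a signal can travel back and forth along a single large weight, and the powers $\beta,\beta^2,\dots$ of that weight accumulate. Their sum stays below $1$ for programs of every length exactly when $\beta\le1/2$.

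\subsection{Programs without transposes}

We call a program \emph{forward} if $M_t\in\{W_1,\dots,W_m\}$ for every $t$. Each matrix may still be used many times. The next lemma writes stable weights as Gaussian scale mixtures, as is done for posterior inference by \citet{LB23}, and applies Gaussian conditioning \citep{Bol14,BM11} to each row separately.

\begin{lem}\label{lem:forward}
If $w$ is stable, then every forward program with growth exponent $\beta<1$ satisfies \eqref{eq:ui}.
\end{lem}

\begin{proof}
We first dominate the program by a monotone recursion. By \citet[Proposition 1.3.1]{ST94}, we may write $(W_a)_{ij}=B_{a,ij}^{1/2}\Gamma_{a,ij}$. Here the $\Gamma_{a,ij}$ are standard Gaussian, the $B_{a,ij}$ are positive $(\alpha/2)$-stable, and all are independent. The matrix $B=\sum_aB_a$ has i.i.d.\ entries with $\E e^{-\lambda B_{ij}}=\exp(-b_n\lambda^{\alpha/2}/n)$, where $b_n$ is bounded. For a deterministic $u\in[0,\infty)^n$, the variable $(Bu)_i$ is therefore positive stable, and
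\begin{equation}\label{eq:pos}
\E(Bu)_i^{s/2}\le C\av{u^{\alpha/2}}^{s/\alpha},\qquad0<s<\alpha .
\end{equation}

Condition on $\xi$ and on the $B_a$, and let $n\ge T$. If $M_t=W_a$, then $h_i^t$ is the inner product of row $i$ of $\Gamma_a$ with $v_{t,i}=(B_{a,ij}^{1/2}x_j^t)_j$. Choose a Euclidean unit vector $e_{t,i}$, orthogonal to the $e_{s,i}$ with $s<t$ and $M_s=W_a$, such that $v_{t,i}$ lies in the span of $e_{t,i}$ and these vectors. Let $z_{t,i}$ be the inner product of the same row with $e_{t,i}$.

The directions chosen at step $t$ are functions of the earlier $z$'s. By induction, given the earlier $z$'s, the unexplored components of the rows are independent standard Gaussian vectors in the corresponding orthogonal complements. Hence the $z_{t,i}$ are i.i.d.\ standard Gaussian, and independent of $\xi$ and the $B_a$. With $Z_i=\sum_{t\le T}z_{t,i}^2$, the Cauchy--Schwarz inequality gives
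\[
(h_i^t)^2\le Z_i\sum_jB_{ij}(x_j^t)^2 .
\]
Let $u_i^t=\sum_{s\le t}(x_i^s)^2$ and $u^0=0$. By \eqref{eq:growth},
\[
u_i^t\le\Phi_i(u^{t-1}),\qquad\text{where}\quad\Phi_i(u)=C\big(1+|\xi_i|^2+Z_i(Bu)_i\big)^\beta .
\]
The random maps $\Phi_1,\dots,\Phi_n$ are nondecreasing and independent.

We now remove the dependence of $u^{t-1}$ on $\Phi_i$ by freezing coordinate $i$ at the value $U=n^{2/\alpha}$. For $S\subset\{1,\dots,n\}$ let $u^{0,S}=U\mathbf 1_S$, and
\[
u_i^{t,S}=\begin{cases}U&i\in S,\\ \min\big(U,\Phi_i(u^{t-1,S})\big)&i\notin S.\end{cases}
\]
Then $u^{t,S}$ is nondecreasing in $S$ and independent of $(\Phi_i)_{i\in S}$. Fix $p\in(\alpha,\alpha/\beta)$. We claim that
\begin{equation}\label{eq:frozen}
\E(u_i^{t,S})^{p/2}\le C_{t,|S|}\qquad\text{for all }S\text{ and all }i\notin S .
\end{equation}
This is trivial for $t=0$. Suppose that it holds for $t-1$, and let $u=u^{t-1,S\cup\{i\}}$. Then $u_i^{t,S}\le\Phi_i(u)$, and $u$ is independent of $\Phi_i$. By \eqref{eq:pos} with $s=\beta p$ and Jensen's inequality,
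\[
\E\,\Phi_i(u)^{p/2}\le C\Big(1+\big(\E\av{u^{\alpha/2}}\big)^{\beta p/\alpha}\Big).
\]
Each frozen coordinate contributes $U^{\alpha/2}/n=1$ to $\av{u^{\alpha/2}}$, and the other coordinates are controlled by the induction hypothesis. This proves \eqref{eq:frozen}.

Take $S=\emptyset$. By Markov's inequality, the probability that $u_i^{t,\emptyset}=U$ for some $i$ and some $t\le T$ is at most $Cn^{1-p/\alpha}$, which tends to $0$. Outside this event, $u^t\le u^{t,\emptyset}$ for all $t$, by induction. Thus $\|x^t\|_p=\OP$ by \eqref{eq:frozen}.
\end{proof}

Let $c_\alpha=\int_0^\infty(1-\cos\ell^{-1/\alpha})\,\dd\ell$, and let $T_a=\{t:M_t=W_a\}$.

\begin{theorem}[Forward programs]\label{thm:forward}
Consider a forward program that satisfies \eqref{eq:ui}. This is the case if it has growth exponent $1/2$, or if $w$ is stable and it has growth exponent $\beta<1$. Then $\Xi$ and the $m$ vectors $(H^t)_{t\in T_a}$ of Theorem \ref{thm:main} are independent, and
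\begin{equation}\label{eq:cf}
\E\exp\Big(\mathrm i\sum_{t\in T_a}\lambda_tH^t\Big)=\exp\Big(-c_\alpha\,\E\Big|\sum_{t\in T_a}\lambda_tX^t\Big|^\alpha\Big).
\end{equation}
\end{theorem}

\begin{proof}
The sufficient conditions are Theorem \ref{thm:half} and Lemma \ref{lem:forward}. Let $\T^+(u)$ be the marked subtree reachable from $u$ by repeatedly moving to $W_a$-neighbours, for $a=1,\dots,m$. By induction and \eqref{eq:op}, each $X^t$ and $H^t$ is almost surely a function of $\T^+(o)$.

If $u$ is a $W_a$-child of $o$, then $o$ is a $W_a^\top$-neighbour of $u$, so $\T^+(u)$ contains only $u$ and descendants of $u$. As $u$ ranges over all such children, the vectors $(X^t(u))_t$ are therefore i.i.d.\ copies of $(X^t)_t$. They are independent of the mark of $o$ and of the edges at $o$. This gives the asserted independence.

Let $X=\sum_{t\in T_a}\lambda_tX^t$ and $M=W_a$. The exponential formula for Poisson sums gives
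\[
\E\exp(\mathrm i\,\mathbf M^KX)=\exp\Big(-\int_0^K\E\big[1-\cos(\ell^{-1/\alpha}X)\big]\,\dd\ell\Big).
\]
Letting $K\to\infty$ and changing variables yields \eqref{eq:cf}.
\end{proof}

The last computation is the LePage representation of a stable vector \citep{ST94}. Equation \eqref{eq:cf} is a closed recursion: the law of $(\Xi,H^1,\dots,H^{t-1})$ determines that of $(X^1,\dots,X^t)$, and hence that of $(\Xi,H^1,\dots,H^t)$. For a feed-forward NN it is the recursion of \citet{FFP23}. For the recurrent NN $h^{t+1}=W_1\phi(h^t)$, it shows that $H^{t+1}$ is stable with scale $(c_\alpha\E|\phi(H^t)|^\alpha)^{1/\alpha}$. So the mean-field recursion obtained by resampling the matrix at each step gives the exact one-time marginals, while \eqref{eq:cf} also gives the dependence across time.

The exponent $1$ is not admissible. If $w$ is stable, $x^1=\mathbf 1$, $M_1=W_1$, $x^2=h^1$ and $M_2=W_2$, then $\|x^2\|_\alpha\to\infty$ and the coordinates of $h^2$ diverge. This is why linear growth calls for a logarithmic change of normalization in feed-forward NNs \citep{BFF23}.

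\section{Backpropagation}\label{sec:back}

Backpropagation is linear in the backward signal, so it lies outside both growth conditions. We show that Theorem \ref{thm:main} nevertheless applies to it. In this section $w$ is stable and $\phi=\tanh$. Let $h^{(0)}$ have i.i.d.\ nondegenerate symmetric $\alpha$-stable coordinates, and let $v$ be an independent standard Gaussian vector. Consider the NN
\[
x^{(l)}=\phi(h^{(l)})\quad(0\le l\le L),\qquad h^{(l)}=W_lx^{(l-1)}\quad(1\le l\le L),
\]
with output $\sum_iv_ix_i^{(L)}$. The gradient $g^{(l)}$ of the output with respect to $x^{(l)}$ satisfies
\begin{equation}\label{eq:bp}
g^{(L)}=v,\qquad g^{(l-1)}=W_l^\top\big(\phi'(h^{(l)})\odot g^{(l)}\big).
\end{equation}
This is a program with $\xi=(h^{(0)},v)$. By Theorem \ref{thm:forward}, the forward pass has limits $H^{(l)}$, which are nondegenerate symmetric stable variables. We put $X^{(l)}=\phi(H^{(l)})$.

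Recall that a symmetric $\alpha$-stable density is continuous, positive, and at most $C(1+|y|)^{-1-\alpha}$ at $y$. For $\alpha<p<1+\alpha$, define the even function
\[
\chi(h)=\phi'(h)^p\,|\phi(h)|^{\alpha-p}.
\]
The next lemma expresses the fact that a large weight saturates the unit it feeds, unless its input is close to zero. A related phenomenon is the existence of conditional moments of order larger than $\alpha$ for stable vectors \citep[Chapter 5]{ST94}.

\begin{lem}\label{lem:sat}
Let $b\ge1$ satisfy $b(p-\alpha)<1$. Let $S$ be symmetric $\alpha$-stable, with scale in a fixed compact subset of $(0,\infty)$. Then, for every $x\ne0$,
\[
\int_\R|\omega|^{p-1-\alpha}\big(\E\,\chi(\omega x+S)^b\big)^{1/b}\,\dd\omega\le C|x|^{\alpha-p}.
\]
\end{lem}

\begin{proof}
Since $1+|z|\le(1+|h|)(1+|h-z|)$, the bound on the density gives
\[
\E\,\chi(z+S)^b\le C(1+|z|)^{-1-\alpha}\int\chi(h)^b(1+|h|)^{1+\alpha}\,\dd h .
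\]
The last integral is finite, because $\chi$ decays exponentially and $b(p-\alpha)<1$. The substitution $z=\omega x$ gives the claim, since $0<p-\alpha<(1+\alpha)/b$.
\end{proof}

\begin{lem}\label{lem:grad}
If $\alpha<p<\min(2,1+\alpha)$, then $\|g^{(l)}\|_p=\OP$ for every $l$.
\end{lem}

\begin{proof}
Let $\mathcal F_k$ be generated by $h^{(0)},W_1,\dots,W_k$. By Theorem \ref{thm:forward}, there is $c>0$ such that each event $A_k=\{\av{|x^{(k)}|^\alpha}\ge c\}$ has probability tending to one. Let $A$ be their intersection, and let $A_{-1}$ be the sure event. Almost surely, no coordinate of any $x^{(k)}$ vanishes.

Fix $l$ and a coordinate $j_0$. Let $u^{(l)}$ be the $j_0$-th basis vector, and let $u^{(k)}=\phi'(h^{(k)})\odot W_ku^{(k-1)}$ for $k>l$. Then $g^{(l)}_{j_0}=\sum_iv_iu_i^{(L)}$. We follow the weighted sums
\[
N_k=\sum_i|u_i^{(k)}|^p\,|x_i^{(k)}|^{\alpha-p}.
\]
Condition on $\mathcal F_{k-1}$ and assume that $A_{k-1}$ holds. Write $x=x^{(k-1)}$ and $u=u^{(k-1)}$, and let $\omega$ be a row of $W_k$. The conditional mean of $N_k$ is $n\,\E[\chi(\omega\cdot x)|\omega\cdot u|^p]$.

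Fix $b>1$ with $b(p-\alpha)<1$. Given the absolute values $|\omega|$ of the entries of $\omega$, H\"older's and Khintchine's inequalities give
\[
\E\big[\chi(\omega\cdot x)|\omega\cdot u|^p\,\big|\,|\omega|\big]
\le C\,\E\big[\chi(\omega\cdot x)^b\,\big|\,|\omega|\big]^{1/b}\Big(\sum_j\omega_j^2u_j^2\Big)^{p/2}.
\]
As $p\le2$, the last factor is at most $\sum_j|\omega_ju_j|^p$. By Jensen's inequality, conditionally on $|\omega_j|$ in the $j$-th term,
\[
\E[N_k\mid\mathcal F_{k-1}]\le C\sum_j|u_j|^p\;n\,\E\Big[|\omega_j|^p\,\E\big[\chi(\omega_jx_j+S_j)^b\,\big|\,|\omega_j|\big]^{1/b}\Big],
\]
where $S_j=\sum_{j'\ne j}\omega_{j'}x_{j'}$. The variable $S_j$ is symmetric stable and independent of $\omega_j$, and on $A_{k-1}$ its scale lies in a fixed compact subset of $(0,\infty)$. The sign of $\omega_j$ is immaterial, since $\chi$ is even. The density of $\omega_j$ at $y$ is at most $Cn^{-1}|y|^{-1-\alpha}$. Lemma \ref{lem:sat} therefore gives
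\[
\E[N_k\mid\mathcal F_{k-1}]\le CN_{k-1}\qquad\text{on }A_{k-1}.
\]
Finally, $p\le2$ and $|x_i^{(L)}|\le1$ imply $\E[|g_{j_0}^{(l)}|^p\mid\mathcal F_L]\le(\sum_i(u_i^{(L)})^2)^{p/2}\le N_L$. Iterating,
\[
\E\big[|g_{j_0}^{(l)}|^p\,\mathbf 1_A\big]\le C\,\E\big[|x_{j_0}^{(l)}|^{\alpha-p}\,\mathbf 1_{A_{l-1}}\big]\le C .
\]
The last bound holds because $h_{j_0}^{(l)}$ has a bounded conditional density on $A_{l-1}$ and $p-\alpha<1$. Averaging over $j_0$ completes the proof.
\end{proof}

To describe the limit, we define laws $\Lambda_l(x)$ on $\R$ for $0<|x|<1$. Let $\Lambda_L(x)=\mathrm N(0,1)$, and let $\Lambda_{l-1}(x)$ be the law of
\begin{equation}\label{eq:kernel}
\sum_{k\ge1}\omega_k\,\phi'(\omega_kx+S_k)\,Z_k .
\end{equation}
Here $(\omega_k)$ is a Poisson process with intensity $\frac\alpha2|\omega|^{-1-\alpha}\dd\omega$, listed by decreasing absolute value, and the $S_k$ are independent copies of $H^{(l)}$. Given these, the $Z_k$ are independent with laws $\Lambda_l(\phi(\omega_kx+S_k))$.

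\begin{theorem}[Backpropagation]\label{thm:back}
The series \eqref{eq:kernel} converges almost surely. For every $0\le l<L$:
\begin{itemize}
\item[i)] the empirical law of $(x^{(l)},g^{(l)})$ converges weakly in probability to the law of a pair $(X^{(l)},G^{(l)})$, where $G^{(l)}$ has conditional law $\Lambda_l(x)$ given $X^{(l)}=x$;
\item[ii)] for $p>0$, $\E|G^{(l)}|^p<\infty$ if and only if $p<1+\alpha$.
\end{itemize}
By contrast, suppose that the transposes in \eqref{eq:bp} are replaced by independent matrices. Then $g^{(L-1)}$ has a nondegenerate $\alpha$-stable limit and, if $L\ge2$, $|g_1^{(L-2)}|\to\infty$ in probability.
\end{theorem}

\begin{proof}
We first show, by downward induction, that $\Lambda_l(x)$ is well defined, symmetric and not concentrated at $0$, and that
\begin{equation}\label{eq:mom}
\int|z|^p\,\Lambda_l(x)(\dd z)\le C_p|x|^{\alpha-p},\qquad\alpha<p<1+\alpha .
\end{equation}
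This is clear for $l=L$. Assume it for $l$. The nonzero terms of \eqref{eq:kernel} form a Poisson process with a nonzero symmetric intensity $\nu_x$. By Lemma \ref{lem:sat} with $b=1$,
\[
\int|z|^p\,\nu_x(\dd z)\le C\int|\omega|^{p-1-\alpha}\,\E\,\chi(\omega x+H^{(l)})\,\dd\omega\le C|x|^{\alpha-p}.
\]
Let $V$ be the sum of the squares of the terms. If $p\le2$, then $\E V^{p/2}\le\int|z|^p\dd\nu_x$. If $p>2$, then $2\in(\alpha,1+\alpha)$ and $p<3$. In that case the Mecke formula and concavity give
\[
\E V^{p/2}=\int z^2\,\E(V+z^2)^{p/2-1}\,\dd\nu_x\le\int|z|^p\,\dd\nu_x+\Big(\int z^2\,\dd\nu_x\Big)^{p/2}\le C|x|^{\alpha-p},
\]
since $|x|<1$ and $(\alpha-2)p/2\ge\alpha-p$. Given their absolute values, the terms have independent fair signs. Hence the series converges, and Khintchine's inequality gives \eqref{eq:mom} for $l-1$.

We now prove i). By Lemma \ref{lem:grad} and $0<\phi'\le1$, the program satisfies \eqref{eq:ui}. Theorem \ref{thm:main} thus provides limits $G^{(l)}$ on $\T$, and it remains to identify their laws. For $l<L$, let $\T^{(l)}(u)$ consist of the edges from $u$ to its $W_{l+1}^\top$-neighbours, together with the subtrees beyond them. Let $\T^{(L)}(u)$ be the readout mark of $u$. Then $\T^{(l)}(o)$ is independent of $X^{(l)}$. We claim that
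\[
G^{(l)}=\mathcal G_l\big(X^{(l)},\T^{(l)}(o)\big)
\]
for a measurable function $\mathcal G_l$ such that $\mathcal G_l(x,\T^{(l)}(o))$ has law $\Lambda_l(x)$ for each $x$.

This holds for $l=L$. Assume it for $l$, and let $u_k$ be the $W_l^\top$-children of $o$. Their weights $\omega_k$ form a Poisson process as in \eqref{eq:kernel}. The $W_l$-neighbours of $u_k$ are its own $W_l$-children and the root. Hence
\[
H^{(l)}(u_k)=\omega_kX^{(l-1)}+S_k,
\]
where $S_k$ is the sum over those children. As in the proof of Theorem \ref{thm:forward}, $S_k$ depends only on their edges and subtrees, and it is distributed as $H^{(l)}$. Moreover, $\T^{(l)}(u_k)$ is a disjoint part of the subtree of $u_k$, and it is distributed as $\T^{(l)}(o)$. By \eqref{eq:mecke}, the induction hypothesis applies at each $u_k$, so
\[
G^{(l-1)}=\sum_k\omega_k\,\phi'\big(\omega_kX^{(l-1)}+S_k\big)\,\mathcal G_l\Big(\phi\big(\omega_kX^{(l-1)}+S_k\big),\T^{(l)}(u_k)\Big).
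\]
This has the required form, and i) follows.

For ii), the density of $H^{(l)}$ is bounded, so $\E|X^{(l)}|^{\alpha-p}<\infty$ for $\alpha<p<1+\alpha$. By \eqref{eq:mom}, all moments of $G^{(l)}$ of order below $1+\alpha$ are finite.

For the converse we consider $G^{(l-1)}$, with $1\le l\le L$. Choose $c>0$ such that the function $f(h)=\Lambda_l(\phi(h))(\{z:\phi'(h)|z|>c\})$ is not almost everywhere zero. Since the density of $H^{(l)}$ is continuous and positive, $\inf_{|z|\le1}\E f(z+H^{(l)})>0$. Let $y\ge1$ and $0<|x|\le c/(2y)$. The points with $y/c\le|\omega_k|\le2y/c$ satisfy $|\omega_kx|\le1$, and their expected number is a positive multiple of $y^{-\alpha}$. Hence $\nu_x(|z|>y)\ge c_1y^{-\alpha}$. By L\'evy's inequality for sums of symmetric terms,
\[
\Lambda_{l-1}(x)(|z|>y)\ge\tfrac12\big(1-e^{-c_1y^{-\alpha}}\big)\ge c_2y^{-\alpha}.
\]
Also $\PP(|X^{(l-1)}|\le c/(2y))\ge c_3/y$, with $c_1,c_2,c_3>0$. Therefore $\PP(|G^{(l-1)}|>y)\ge c_2c_3y^{-1-\alpha}$, and the moment of order $1+\alpha$ is infinite.

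Finally, with independent matrices in \eqref{eq:bp}, the computation of $g^{(L-1)}$ is a forward program that satisfies \eqref{eq:ui}. By Theorem \ref{thm:forward}, its limit $\widetilde G$ is a nondegenerate stable variable, independent of $H^{(L-1)}$. Thus $\E|\phi'(H^{(L-1)})\widetilde G|^\alpha=\infty$, and so $\|\phi'(h^{(L-1)})\odot g^{(L-1)}\|_\alpha\to\infty$ in probability. Up to a factor bounded away from zero, this is the scale of the conditionally stable variable $g_1^{(L-2)}$.
\end{proof}

Theorem \ref{thm:back} shows that gradient independence fails already at the level of orders of magnitude. The dependence between a weight and the derivative of the unit it feeds is what keeps the gradients finite. It also shows that the form of Theorem \ref{thm:gauss} cannot be kept. By \eqref{eq:mom}, the conditional law of $G^{(l)}$ given $X^{(l)}$ has moments of order larger than $\alpha$. So $G^{(l)}$ is not the sum of a function of $X^{(l)}$ and an independent $\alpha$-stable variable.

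\section{Discussion}\label{sec:disc}

We conclude with two further uses of Theorem \ref{thm:main}, and with the questions that it leaves open.

\subsection{Gradient descent}

Consider the NN $f(z)=\av{v\odot\phi(W\phi(Uz))}$, with $\phi=\tanh$ and inputs $z$ of fixed dimension. Initialize $W$ as $W_1$, and let the rows of $(U,v)$ be i.i.d., with $v$ bounded. Train all layers by gradient descent on a fixed sequence of examples, with a continuously differentiable loss. Use learning rates $n\eta$, $\eta$ and $n\eta$ for $U$, $W$ and $v$, as in the feature-learning regime of \citet{YH21}.

At step $s$, let $x_s=\phi(Uz_s)$ and $\delta_s=v\odot\phi'(Wx_s)$, and let $e_s$ be the derivative of the loss. After $t$ steps
\[
W=W_1-\frac\eta n\sum_{s\le t}e_s\,\delta_sx_s^\top .
\]
A product with $W$ or $W^\top$ is thus a product with $W_1$ or $W_1^\top$, plus a linear combination of earlier vectors whose coefficients are continuous functions of averages. So training is a program. By induction, the vectors $x_s$, $\delta_s$ and $v$ are bounded by deterministic constants, and \eqref{eq:ui} holds. By Theorem \ref{thm:main}, the predictions after any fixed number of steps converge in probability to deterministic limits, which depend on $w$ only through $\alpha$.

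\subsection{Approximate message passing}

Iterations that apply $W_1+\lambda n^{-1}uv^\top$ and its transpose, with the signal $(u,v)$ included in $\xi$, are programs. So are iterations with the symmetric matrix $W_1+W_1^\top$. Under \eqref{eq:ui}, Theorem \ref{thm:main} gives their state evolution. In view of Theorem \ref{thm:back}, one cannot expect in general a description by a stable variable and a scalar correction. The best accuracy attainable by such iterations under stable noise remains to be determined.

\subsection{Open questions}

Our results concern symmetric weights and programs of fixed length, and they provide no rate of convergence. Lemma \ref{lem:forward} and Lemma \ref{lem:grad} use exact stability, and we have not extended them to the whole domain of attraction. For deep NNs we verified \eqref{eq:ui} for the first backward pass only, and it would be of interest to know when saturation preserves it during training. Finally, activations of linear growth, such as the ReLU, are not covered. Theorem \ref{thm:half} suggests that, once transposes are used, a logarithmic change of normalization will not be enough to include them.

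\end{document}
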